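# The MSE Estimate for FDR Thresholding in Gaussian White Noise: Exact Range of Asymptotic Normality and Convergence Rates without Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thresholding at the level selected by the false discovery rate (FDR) procedure is a standard way to denoise a Gaussian vector of length $n$. Palionnaya and Shestakov proved that the usual estimate of its mean-square error, centered at the oracle risk, is asymptotically normal on sparse classes with at most about $n^{1-\gamma}$ significant components, $\gamma>1/2$. We strengthen this theorem for independent noise of known variance and FDR levels between $1/n$ and a constant less than one. First, we find a necessary and sufficient condition for it to hold uniformly over these classes. When the sparsity parameter exceeds a fixed power of $\log n$, we also find the exact order of the worst-case approximation error. Second, we show that sparsity is unnecessary if the estimate is standardized by its own mean and variance: it suffices that a fixed proportion of the means be bounded. For a fixed FDR level the error is then $O(n^{-1/2})$, and this order is optimal. For soft thresholding we obtain, under the same assumption, asymptotically exact confidence intervals for the actual risk of the FDR procedure.

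**Keywords:** false discovery rate; thresholding; mean-square risk estimate; Berry–Esseen bound

## 1. Introduction

Deciding which components of a long noisy vector carry a signal is a problem of multiple hypothesis testing. The procedure of Benjamini and Hochberg [1] solves it while controlling the false discovery rate (FDR), the expected proportion of erroneous rejections. Setting the remaining components to zero turns the procedure into a thresholding estimator. Under suitable conditions this estimator is adaptively minimax over sparse classes [2], and the risk of its soft version is asymptotically equivalent to that of the best fixed threshold [3].

The risk depends on the unknown vector, so in practice it is replaced by an estimate of Stein's type [4,5]. For the FDR threshold, consistency of this estimate was established in [6]. Palionnaya and Shestakov [7] proved its asymptotic normality around the oracle risk. They assumed at most about $n^{1-\gamma}$ significant components, with $\gamma>1/2$, and an FDR level tending to zero. The rate of convergence in the sparse setting was bounded in [8], and weakly dependent noise was treated in [9]. To our knowledge, these works give only sufficient conditions, and only for sparse vectors.

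Two other lines of work are related. Bellec and Zhang [10] studied the fluctuations of Stein's estimate for weakly differentiable estimators, a class that excludes FDR thresholding because the selected threshold has jumps. Neuvial [11] proved limit theorems for FDR procedures under a fixed mixture distribution.

We consider independent Gaussian noise of known variance and an FDR level $\alpha\in[1/n,\alpha_0]$, where $\alpha_0<1$. Theorem 4 determines exactly when the conclusion of [7] holds uniformly over a sparse class. For example, for vectors with at most $s$ nonzero components and fixed $\alpha$, the condition is $s=o(\sqrt n/\log\log n)$ for soft thresholding and $s=o(\sqrt n/\log n)$ for hard thresholding.

Beyond this boundary the estimate remains asymptotically normal, but around a different center. Theorem 2 proves this whenever a fixed proportion of the means is bounded, with error $n^{-1/2}$ times a power of $\log(e/\alpha)$. For soft thresholding the center is the actual risk of the FDR procedure, and Theorems 3 and 5 give confidence intervals for it.

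Section 2 introduces the model and the classes of vectors. Section 3 establishes the required properties of the FDR threshold. The limit theorems are proved in Section 4 and discussed in Section 5.

## 2. Preliminaries

We observe
$$X_i=\mu_i+W_i,\qquad i=1,\dots,n,$$
where the $W_i$ are independent $N(0,\sigma^2)$ variables and $\sigma$ is known. After rescaling, $\sigma=1$.

Let $0\le p<2$. Put $s=n\eta_n$ if $p=0$ and $s=n\eta_n^p$ if $p>0$. The sparse classes of [2,7] can then be written in one formula:
$$L_p(\eta_n)=\{\mu:\ \#\{i:|\mu_i|>x\}\le sx^{-p}\ \text{ for all }x>0\}.$$
For fixed $\delta\in(0,1)$ we also use the class
$$B(\delta)=\{\mu:\ \#\{i:|\mu_i|\le1/\delta\}\ge\delta n\}.$$
A vector in $B(\delta)$ need not have any small components, and all but $\delta n$ of its components are unrestricted. If $s\le n/2$, then $L_p(\eta_n)\subset B(1/2)$.

Throughout the paper the FDR level $\alpha=\alpha_n$ satisfies
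$$1/n\le\alpha\le\alpha_0<1. \tag{1}$$
We write $\ell=\log n$ and $\lambda=\log(e/\alpha)$. Positive constants $C,c$ depend only on $\alpha_0,\delta,p$, and exponents $a$ are absolute constants. All may change from line to line. We assume $n\ge n_0(\alpha_0,\delta,p)$. The variance is denoted by $D$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and put
$$d(\xi)=\sup_x|P(\xi\le x)-\Phi(x)|,\qquad Q(t)=P(|Z|>t).$$
We use the standard bounds
$$Q(t)\le e^{-t^2/2},\qquad t\le-Q'(t)/Q(t)\le t+1/t,\qquad t>0. \tag{2}$$

Let $G_i(t)=P(|X_i|>t)$, $f_i=-G_i'$, $G=\sum G_i$ and $f=\sum f_i$. For $\mu\in L_p(\eta_n)$ and $t>0$,
$$\sum_i\min(\mu_i^2,t^2)\le Cst^{2-p},\qquad 0\le G(t)-nQ(t)\le Cst^{-p}. \tag{3}$$
The first bound follows by integrating the definition of the class. For the second, $G_i(t)$ is even in $\mu_i$ and increasing in $|\mu_i|$. Its second derivative in $\mu_i$ is at most $2t\varphi(t/2)\le C/t^2$ when $|\mu_i|\le t/2$. Hence $0\le G_i(t)-Q(t)\le C\min(1,\mu_i^2/t^2)$.

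We also need a maximal inequality. If $|q|\le1$ and the sets $A_u\subset A$ are totally ordered by inclusion, then
$$\Big\|\sup_u\Big|\sum_i\big((q\mathbf 1_{A_u})(X_i)-E(q\mathbf 1_{A_u})(X_i)\big)\Big|\Big\|_8\le C\Big(1+\sum_iP(X_i\in A)\Big)^{1/2}. \tag{4}$$
Indeed, after symmetrization and conditioning on $X$, the supremum is bounded by a maximum of partial sums of $N_A=\#\{i:X_i\in A\}$ bounded terms with random signs. The Lévy and Khintchine inequalities [12] give the bound $C\|N_A\|_4^{1/2}$, and $\|N_A\|_4\le C(1+EN_A)$.

## 3. Mean-Square Risk and Stability of the FDR Threshold

Hard thresholding ($\varepsilon=0$) and soft thresholding ($\varepsilon=1$) estimate $\mu_i$ by
$$\rho(X_i,T)=(X_i-\varepsilon T\operatorname{sgn}X_i)\mathbf 1(|X_i|>T).$$
The risk of a deterministic threshold and the oracle risk are
$$R(T)=\sum_iE(\rho(X_i,T)-\mu_i)^2,\qquad R_{\min}=\inf_{T\ge0}R(T).$$

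For real $k\in(0,n]$, define $t_k$ by $nQ(t_k)=\alpha k$, and let $N(k)=\#\{i:|X_i|>t_k\}$. For $1\le k_0\le k_1\le n$, let $K(k_0,k_1)$ be the largest integer $k\in[k_0,k_1]$ with $N(k)\ge k$, or $k_0$ if there is none. The FDR threshold is
$$T_F=t_K,\qquad K=K(1,n).$$
By maximality, $N(K)=K$ whenever $K>1$. In [7] attention is restricted to thresholds not exceeding $\sqrt{2\ell}$, whereas we use $T_F$ without truncation. The actual risk of the procedure is
$$R_F=\sum_iE(\rho(X_i,T_F)-\mu_i)^2.$$

The first lemma is the familiar leave-one-out property of step-up procedures (see, e.g., [13]).

**Lemma 1.** *Let $K_i^+$ and $K_i^-$ be the values of $K(k_0,k_1)$ when $|X_i|$ is replaced by $\infty$ and by $0$. Then $K_i^-\le K(k_0,k_1)\le K_i^+$. Moreover, $K(k_0,k_1)$ equals $K_i^+$ if $|X_i|>t_{K_i^+}$, and equals $K_i^-$ otherwise.*

**Proof.** The inequalities follow from monotonicity, and they settle the case $K_i^+=k_0$. Let $K_i^+>k_0$. If $|X_i|>t_{K_i^+}$, replacing $|X_i|$ by $\infty$ does not change $N(K_i^+)$, so the index $K_i^+$ qualifies for the original sample. Otherwise, replacing $|X_i|$ by $0$ does not change $N(k)$ for $k\le K_i^+$, and no larger index qualifies. $\square$

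Put $b=Q^{-1}(\alpha_0)>0$ and $w(t)=tQ(t)/\varphi(t)$. By (2), $0<w\le2$ and $0\le w'(t)\le2/t$. With derivatives taken in $k$, we obtain
$$b^2\le t_k^2\le2\log\frac n{\alpha k},\quad |t_k'|\le\frac1{kt_k},\quad (t_k^2)'=-\frac{w(t_k)}k,\quad |(t_k^2)''|\le\frac C{k^2}. \tag{5}$$

Let $g_i(k)=G_i(t_k)$ and $g(k)=\sum g_i(k)=EN(k)$. The next lemma bounds from below, for every $\mu$, the angle at which the graph of $g$ meets the diagonal. This fact replaces sparsity in our argument.

**Lemma 2.** *For every $\mu\in\mathbb R^n$ the functions $g_i$ are concave, and for $0<k\le n$,*
$$0\le g_i'(k)\le g_i(k)/k,\qquad |g_i''(k)|\le Cg_i(k)/k^2, \tag{6}$$
$$g'(k)\le(1-c/t_k^2)\max\{1,g(k)/k\}. \tag{7}$$

**Proof.** Write $t=t_k$ and $\Lambda_i(t)=e^{-\mu_i^2/2}\cosh(\mu_it)$. Then $g_i'(k)=f_i(t)|t_k'|=\alpha\Lambda_i(t)/n$, which is nonincreasing in $k$. Since $g_i(0+)=0$, concavity and the first bound follow.

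Next, $|g_i''|\le|\mu_i|g_i'|t_k'|$. For $|\mu_i|\le2t$ this is at most $2g_i/k^2$. For $|\mu_i|>2t$ it is at most $2|\mu_i|\varphi(\mu_i/2)/(bk)^2$, while $g_i\ge1/2$. This proves (6).

The function $\Lambda=n^{-1}\sum\Lambda_i$ is convex, $\Lambda(0)\le1$, and
$$g'(k)=\alpha\Lambda(t),\qquad g(k)/k=\alpha E\big(\Lambda(|Z|)\,\big|\,|Z|>t\big).$$
If $\Lambda(t)\le\alpha_0^{-1/2}$, then $g'(k)\le\sqrt{\alpha_0}$, and (7) holds because $t\ge b$. Otherwise
$$\Lambda'(t)\ge(\Lambda(t)-1)/t\ge(1-\sqrt{\alpha_0})\Lambda(t)/t.$$
By (2), $E(|Z|-t\mid|Z|>t)\ge t^{-1}Q(t+1/t)/Q(t)\ge c/t$. Bounding $\Lambda$ below by its tangent at $t$ gives $g(k)/k\ge(1+c/t^2)g'(k)$, which implies (7). $\square$

As in [2], we compare $K$ with a deterministic crossing point. Set
$$\nu=\min\{k\in[\ell^4,n]:g(k)\le k\},\qquad\tau=t_\nu,\qquad\pi_i=g_i(\nu).$$
We call the case $\nu>\ell^4$ *regular*. In that case $g(\nu)=\nu$. Since $g(k)/k$ is nonincreasing and $G\le n$, in every case
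$$G(t)\le nQ(t)/\alpha\qquad\text{for }0\le t\le\tau. \tag{8}$$

From now on $\Pi$ denotes any quantity of the form $C\tau^a$. By (5), $\tau^2\le2\lambda+2\log(n/\nu)$, so
$$\Pi\le C\ell^a,\qquad\Pi\sqrt{\nu/n}\le C\lambda^a. \tag{9}$$

Let $k_1=\min(n,\lfloor2\nu\rfloor)$. Let $k_0=\nu/2$ in the regular case and $k_0=1$ otherwise. Put $\tilde K=K(k_0,k_1)$, let $K_i^\pm$ be the corresponding variables of Lemma 1, and let $\kappa=\max_{i,\pm}|K_i^\pm-\nu|$. Thus $|\tilde K-\nu|\le\kappa$.

**Lemma 3.** *For every $\mu$, outside an event of probability at most $2e^{-c\ell^2}$ we have $K=\tilde K\le5\nu/4$ and, in the regular case, $K\ge3\nu/4$. In the regular case, moreover,*
$$P(\kappa>x\tau^2\sqrt\nu)\le Ce^{-cx^2},\qquad x\ge0. \tag{10}$$

**Proof.** Let $C\tau^2\le r\le\nu$ with $C$ large, and suppose that $k'=\nu+r\le n$. Concavity and (7) give $k'-g(k')\ge cr/\tau^2$.

We use time reversal as in [14]. As $k$ decreases, each $\mathbf 1(|X_i|>t_k)/g_i(k)$ is a martingale and $g_i(k)/k$ is nondecreasing. Hence $N(k)/k$ is a submartingale. Doob's inequality for its exponential, followed by the Chernoff bound for $N(k')$, yields
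$$P\big(N(k)+1\ge k\text{ for some }k\in[k',n]\big)\le\exp\Big\{-\frac{(k'-1-g(k'))^2}{2k'}\Big\}\le\exp\Big\{-\frac{cr^2}{\tau^4\nu}\Big\}.$$
Outside this event, $K$ and all $K_i^+$ are less than $k'$.

Now consider the regular case and $k'=\nu-r$, where $C\tau^2\le r\le\nu/2$. On $[\nu/2,\nu]$ we have $g(k)\ge k$ and $t_k\le C\tau$, so (7) gives $(g(k)/k)'\le-c/(\nu\tau^2)$. Hence $g(k')-k'\ge cr/\tau^2$, and the Chernoff bound gives
$$P(N(k')<k'+1)\le\exp\{-cr^2/(\tau^4\nu)\}.$$
Outside this event $N(\lceil k'\rceil)-1\ge\lceil k'\rceil$, so $K$ and all $K_i^-$ are at least $k'$.

Larger deviations of $K_i^\pm$ are excluded by the choice of $k_0$ and $k_1$, so (10) follows. For the first assertion take $r=\nu/4$ and note that $\nu/\tau^4\ge c\ell^2$. $\square$

## 4. Limit Theorems for the Risk Estimate

The risk estimate is
$$\hat R(T)=\sum_iF(X_i,T),\qquad F(x,T)=(x^2-1)\mathbf 1(|x|\le T)+(1+\varepsilon T^2)\mathbf 1(|x|>T).$$
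For deterministic $t$ put $M(t)=E\hat R(t)$. Differentiation and Gaussian integration by parts give, term by term,
$$M'(t)=((1-\varepsilon)t^2-2)f(t)+2\varepsilon tG(t),\qquad R(t)=M(t)+2(1-\varepsilon)tf(t). \tag{11}$$

Let $T_i$ be the FDR threshold computed with $|X_i|=\infty$. By Lemma 1, either $T_F=T_i$ or $|X_i|\le T_i\le T_F$. So $T_F$ may be replaced by $T_i$ in both $\rho(X_i,T_F)$ and $F(X_i,T_F)$. Since $T_i$ is independent of $X_i$, (11) implies
$$E\hat R(T_F)=R_F\qquad\text{for soft thresholding.} \tag{12}$$

The result to be improved reads as follows in our notation.

**Theorem 1** ([7], Theorems 3 and 4). *Let $\mu\in L_p(\eta_n)$ with $\ell^5\le s\le n^{1-\gamma}$ and $1/2<\gamma<1$. Let $\alpha\to0$ so that $\alpha s\ell^{-1-p/2}(\log\ell)^{-2}\to\infty$. Then $(\hat R(T_F)-R_{\min})/\sqrt{2n}\Rightarrow N(0,1)$.*

We do not use this theorem. Its proof shows that the randomness of $T_F$ is negligible, which need not be so for dense vectors. We instead add to $\hat R(T_F)$ a multiple of $N(K)-K=0$, chosen to cancel the first-order dependence on $K$. Put $Y_i=\max(|X_i|,t_{k_1})$ and $Y=(Y_1,\dots,Y_n)$.

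**Lemma 4.** *For every $\mu$ there are a number $\theta$ with $|\theta|\le\Pi$ and a function $\Delta$ of $Y$ with the following properties. Let $\xi_i$ be the variable $F(X_i,\tau)+\theta\mathbf 1(|X_i|>\tau)$ minus its mean, and let $S=\sum\xi_i$. Outside an event of probability at most $2e^{-c\ell^2}$,*
$$\hat R(T_F)=M(\tau)+S+\Delta, \tag{13}$$
*and all terms in (13) are always bounded by $Cn\ell^a$. Furthermore,*
$$\|\Delta\|_4\le\Pi\nu^{1/4}. \tag{14}$$
*Finally, let $H,H_1,\dots,H_n$ be bounded complex functions of $X$ such that $H_i$ does not depend on $X_i$ and $\max_i|H-H_i|\le\Omega$ for a random variable $\Omega$. Then*
$$|EH\Delta|\le\Pi\big(\|H\|_2+\sqrt\nu\,\|\Omega\|_2\big). \tag{15}$$

**Proof.** If $\nu=\ell^4$, take $\theta=0$ and $\Delta=\hat R(t_{\tilde K})-\hat R(\tau)$. Only indices with $|X_i|>t_{k_1}$ contribute, so $|\Delta|\le C\ell N(k_1)$. Since $\tau^2\ge c\ell$ in this case, $\|\Delta\|_4\le C\ell^5\le\Pi$. Together with Lemma 3, this proves every claim.

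In the regular case put $I=[\nu/2,k_1]$. On $I$ we have $t_k\le C\tau$ and $g_i(k)\le2\pi_i$. Let $m_i(k)=EF(X_i,t_k)$ and $m=\sum m_i$. By (11),
$$m_i'=(2-(1-\varepsilon)t_k^2)g_i'+\varepsilon(t_k^2)'g_i.$$
Define
$$\theta=\frac{m'(\nu)}{1-g'(\nu)},\qquad h(x,k)=F(x,t_k)+\theta\mathbf 1(|x|>t_k),\qquad\bar h_i(k)=Eh(X_i,k).$$
By (5)–(7), $|\theta|\le C\tau^4$, and on $I$
$$|\bar h_i'|\le\Pi\pi_i/\nu,\qquad|\bar h_i''|\le\Pi\pi_i/\nu^2. \tag{16}$$
Set
$$U_i(k)=h(X_i,k)-h(X_i,\nu)-\bar h_i(k)+\bar h_i(\nu),\qquad U=\sum_iU_i,$$
$$\psi(k)=m(k)-m(\nu)+\theta(g(k)-k),\qquad\Delta=U(\tilde K)+\psi(\tilde K).$$
Then $\Delta$ is a function of $Y$ bounded by $n\Pi$. Identity (13) holds whenever $\tilde K=K=N(K)$, so Lemma 3 gives its probability. The choice of $\theta$ ensures $\psi(\nu)=\psi'(\nu)=0$. Hence $|\psi(\tilde K)|\le\Pi\kappa^2/\nu$, and $\|\psi(\tilde K)\|_4\le\Pi$ by (10). It remains to prove (14) and (15) with $U(\tilde K)$ in place of $\Delta$.

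*Proof of (14).* We have
$$h(x,k)-h(x,\nu)=(2+\theta+\varepsilon\tau^2-x^2)\big(\mathbf 1(|x|>t_k)-\mathbf 1(|x|>\tau)\big)+\varepsilon(t_k^2-\tau^2)\mathbf 1(|x|>t_k).$$
The first factor is bounded by $\Pi$ wherever the indicators differ. On $I$, also $g'\le C$ and $|t_k^2-\tau^2|\le C|k-\nu|/\nu$. Applying (4) on each side of $\nu$ gives
$$\Big\|\sup_{k\in I,\ |k-\nu|\le r}|U(k)|\Big\|_8\le\Pi\sqrt r,\qquad r\ge1.$$
Let $r_0=\tau^2\sqrt\nu$ and split the range of $\kappa$ into intervals of length $r_0$. Hölder's inequality and (10) give
$$\|U(\tilde K)\|_4\le\Pi\sum_{j\ge0}\sqrt{(j+1)r_0}\,e^{-cj^2}\le\Pi\nu^{1/4}.$$

The same representation of $h(x,k)-h(x,\nu)$ shows that
$$\sum_i|U_i(\tilde K)|\le\Pi\Big(\sup_I|N-g|+\kappa+\kappa N(k_1)/\nu\Big).$$
Therefore, by (4) and (10),
$$\Big\|\sum_i|U_i(\tilde K)|\Big\|_2\le\Pi\sqrt\nu. \tag{17}$$

*Proof of (15).* Let $E_i$ denote integration over $X_i$ alone. By (17),
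$$EHU(\tilde K)=\sum_iE\big[H_i\,E_iU_i(\tilde K)\big]+O(\Pi\sqrt\nu\|\Omega\|_2). \tag{18}$$
We have $E_iU_i(K_i^+)=0$. If $|X_i|>t_{K_i^+}$, then $\tilde K=K_i^+$. Otherwise $\tilde K=K_i^-$ and $h(X_i,K_i^-)=h(X_i,K_i^+)=X_i^2-1$. Thus, by (6) and (16),
$$\begin{aligned}E_iU_i(\tilde K)&=(1-g_i(K_i^+))\big(\bar h_i(K_i^+)-\bar h_i(K_i^-)\big)\\&=(1-\pi_i)\bar h_i'(\nu)(K_i^+-K_i^-)+O(\Pi\pi_i\kappa^2/\nu^2).\end{aligned}$$
For $\zeta_i=\mathbf 1(|X_i|>\tau)-\pi_i$, Lemma 1 also gives
$$\begin{aligned}E_i[(\tilde K-\nu)\zeta_i]&=(K_i^+-K_i^-)E_i\big[\mathbf 1(|X_i|>t_{K_i^+})\zeta_i\big]\\&=\pi_i(1-\pi_i)(K_i^+-K_i^-)+O(\pi_i\kappa^2/\nu).\end{aligned}$$
Put $\omega_i=\bar h_i'(\nu)/\pi_i$, so that $|\omega_i|\le\Pi/\nu$. Comparing the last two formulas,
$$E_iU_i(\tilde K)=\omega_iE_i[(\tilde K-\nu)\zeta_i]+O(\Pi\pi_i\kappa^2/\nu^2).$$
Substitute this in (18), move $H_i$ inside $E_i$, and then replace $H_i$ by $H$. The modulus of the sum in (18) is at most
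$$E\Big[|H|\kappa\Big|\sum_i\omega_i\zeta_i\Big|\Big]+E\Big[\Omega\kappa\sum_i|\omega_i\zeta_i|\Big]+\frac\Pi\nu E\big[(|H|+\Omega)\kappa^2\big].$$
Here $\|\kappa\|_4\le\Pi\sqrt\nu$. Independence and $\sum\pi_i=\nu$ give $\|\sum\omega_i\zeta_i\|_4\le\Pi/\sqrt\nu$ and $\|\sum|\omega_i\zeta_i|\|_4\le\Pi$. Hölder's inequality now yields (15). $\square$

We can now prove normal approximation without sparsity.

**Theorem 2.** *Assume (1). For hard and soft thresholding and every $\mu\in B(\delta)$,*
$$d\left(\frac{\hat R(T_F)-E\hat R(T_F)}{\sqrt{D\hat R(T_F)}}\right)\le\frac{C\log^a(e/\alpha)}{\sqrt n}.$$
*For $\mu=0$ the left side is at least $c/\sqrt n$. For soft thresholding the centering constant equals $R_F$.*

**Proof.** Let $V^2=DS$ and $A_j=\{|X_j|\le t_{k_1}\}$. On $A_j$ the variable $\xi_j$ equals $X_j^2$ plus a constant. Call $j$ *moderate* if $|\mu_j|\le1/\delta$. For such $j$ we have $P(A_j)\ge c$, and the conditional density of $X_j^2$ given $A_j$ is at least $c$ on $(0,b^2)$. Consequently $V^2\ge cn$, and for moderate $j$
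$$|E(e^{\mathrm iu\xi_j}\mid A_j)|\le e^{-cu^2},\qquad|u|\le1.$$

We condition on the part of the sample that determines the remainder, a classical device for nonlinear statistics (cf. [15]). For $|u|\le1$ let
$$\Psi=E(e^{\mathrm iuS}\mid Y)=\prod_j\Psi_j,\qquad\Psi_j=E(e^{\mathrm iu\xi_j}\mid Y_j).$$
Since $|\xi_j|\le\Pi$ and $\Psi_j$ is constant on $A_j$,
$$|\Psi_j-1|\le\Pi|u|,\qquad E|\Psi_j-E\Psi_j|^2\le\Pi u^2g_j(k_1).$$
Let $n_A$ be the number of moderate $j$ for which $A_j$ occurs. The product $\Psi$, and each product $\Psi^{(j)}$ with the $j$th factor omitted, is bounded in modulus by $\mathcal E=Ce^{-cu^2n_A}$. By independence, $\|\mathcal E\|_2\le Ce^{-cnu^2}$. The Efron–Stein inequality therefore gives
$$\|\Psi-E\Psi\|_2\le\Pi\sqrt\nu\,|u|e^{-cnu^2}.$$
Apply (15) with $H=\Psi-E\Psi$, $H_j=\Psi^{(j)}-E\Psi$ and $\Omega=\Pi|u|\mathcal E$. Writing $\bar\Delta=\Delta-E\Delta$ and using (14), we obtain
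$$\begin{aligned}\big|Ee^{\mathrm iu(S+\bar\Delta)}-Ee^{\mathrm iuS}\big|&=\big|E\Psi(e^{\mathrm iu\bar\Delta}-1)\big|\\&\le|u|\,|EH\Delta|+u^2\|\Psi\|_2\|\bar\Delta\|_4^2\le\Pi\sqrt\nu\,u^2e^{-cnu^2}.\end{aligned} \tag{19}$$

By (8) and (9),
$$\sum_jE|\xi_j|^3\le Cn+Cn\int_0^\infty t^5\min\{1,Q(t)/\alpha\}\,dt+\Pi\nu\le Cn\lambda^a.$$
Hence $\mathcal L=V^{-3}\sum E|\xi_j|^3\le C\lambda^a/\sqrt n$. We use two inequalities from [16, Chapter V]:
$$|Ee^{\mathrm ivS/V}-e^{-v^2/2}|\le16\mathcal L|v|^3e^{-v^2/3}\qquad\text{for }|v|\le1/(4\mathcal L),$$
$$d(\xi)\le C\int_{-v_0}^{v_0}|Ee^{\mathrm iv\xi}-e^{-v^2/2}|\frac{dv}{|v|}+\frac C{v_0}\qquad\text{for }v_0>0.$$
With $v_0=\min\{V,1/(4\mathcal L)\}$, these inequalities and (19) give
$$d\big((S+\bar\Delta)/V\big)\le C\mathcal L+C/V+\Pi\sqrt\nu/n\le C\lambda^a/\sqrt n. \tag{20}$$

It remains to identify the mean and variance. Taking $H=H_j=1$ in (15) gives $|E\Delta|\le\Pi$. Next take $H=E(S\mid Y)=\sum E(\xi_j\mid Y_j)$, and let $H_j$ omit the $j$th term. That term is centered, bounded by $\Pi$, and constant on $A_j$. Hence $\|H\|_2\le\Pi\sqrt\nu$, and (15) gives $|ES\Delta|=|EH\Delta|\le\Pi\sqrt\nu$. The exceptional event in Lemma 4 changes the distribution function and the first two moments by less than any power of $1/n$. Using also (14), we obtain
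$$|E\hat R(T_F)-M(\tau)|\le\Pi,\qquad|D\hat R(T_F)-V^2|\le\Pi\sqrt\nu. \tag{21}$$
The upper bound follows from (9), (20), (21) and the elementary inequality $\sup_x|\Phi(rx)-\Phi(x)|\le C|r^2-1|$, $r>0$.

If $\mu=0$, then $\nu=\ell^4$ and $\theta=0$. The $\xi_j$ are identically distributed, and their first four moments converge to those of $Z^2-1$. By Taylor's formula, (19) and (21), the characteristic function of the standardized estimate is
$$e^{-v^2/2}\Big(1-\frac{\mathrm i\sqrt2\,v^3}{3\sqrt n}\Big)+o(n^{-1/2})$$
uniformly on compact sets. Choose a function $\chi$ whose Fourier transform is smooth, compactly supported, and not orthogonal to $v^3e^{-v^2/2}$. The expectation of $\chi$ at the standardized estimate differs from $E\chi(Z)$ by at least $c/\sqrt n$. This difference is at most $\int|\chi'|$ times the Kolmogorov distance, which proves the lower bound. $\square$

On sparse classes the variance can be replaced by $2n$.

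**Theorem 3.** *Assume (1), and let $\mu\in L_p(\eta_n)$ with $0<s\le n/2$. For hard and soft thresholding,*
$$d\left(\frac{\hat R(T_F)-E\hat R(T_F)}{\sqrt{2n}}\right)\le C\left(\frac{\lambda^a}{\sqrt n}+\frac sn\log^a\frac{en}{\alpha s}\right).$$
*In particular, for soft thresholding $(\hat R(T_F)-R_F)/\sqrt{2n}\Rightarrow N(0,1)$ if $s\le n^{1-\gamma}$ for some $\gamma>0$, and also if $\alpha$ is fixed and $\eta_n\to0$.*

**Proof.** Let $\Sigma=\sum_i\min(\mu_i^2,\tau^2)$. We first show that, for every $\mu$,
$$|M(\tau)-\Sigma|+|V^2-2n-4\Sigma|\le\Pi\nu. \tag{22}$$
It suffices to bound the contribution of index $i$ by $\Pi\pi_i$. If $|\mu_i|>\tau$, then $\pi_i\ge1/2$ and each term involved is at most $\Pi$.

Let $|\mu_i|\le\tau$. The law of $|X_i|$ has a monotone likelihood ratio in $|\mu_i|$, so comparison with $|\mu_i|=\tau$ gives $E(X_i^4\mid|X_i|>\tau)\le\Pi$. Both $F(X_i,\tau)$ and $F(X_i,\tau)+\theta\mathbf 1(|X_i|>\tau)$ equal $X_i^2-1$ on $\{|X_i|\le\tau\}$. Their means and variances therefore differ from $\mu_i^2$ and $2+4\mu_i^2$ by at most $\Pi\pi_i$. This proves (22).

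Now let $\mu\in L_p(\eta_n)$. In the regular case, (3) gives
$$(1-\alpha)\nu=G(\tau)-nQ(\tau)\le Cs\tau^{-p}. \tag{23}$$
Put $x_0^2=2\log(en/(\alpha s))$. By (5), $\tau^2\le x_0^2+2\log_+(s/\nu)$, so $\Pi\nu\le Csx_0^a$ in the regular case. Otherwise $\Pi\nu\le C\ell^a\le C\sqrt n$.

For $x\le\tau$, (8) gives $\#\{i:|\mu_i|>x\}\le2G(x)\le2nQ(x)/\alpha$. Thus
$$\Sigma\le Csx_0^{2-p}+\frac{4n}\alpha\int_{x_0}^\infty xe^{-x^2/2}dx\le Csx_0^2.$$
Hence $|V^2-2n|\le C(\sqrt n+sx_0^a)$. The claim follows from (12), (13) and (20). $\square$

We return to the centering used in Theorem 1. Put $s_*=s\ell^{-p/2}$, $y=\alpha\sqrt\ell$, and
$$\Gamma_n=\begin{cases}s_*\log(\ell/\alpha)&\text{for soft thresholding},\\[2pt] s_*\sqrt\ell\,\min\{\sqrt\ell,\ y-\log y\}&\text{for hard thresholding}.\end{cases}$$

**Theorem 4.** *Assume (1), fix $0\le p<2$, and let*
$$d_n=\sup_{\mu\in L_p(\eta_n)}d\left(\frac{\hat R(T_F)-R_{\min}}{\sqrt{2n}}\right).$$
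*For any positive sequence $\eta_n$, we have $d_n\to0$ if and only if $\Gamma_n=o(\sqrt n)$. Moreover, there is an absolute constant $a_0$ such that, for $s\ge\ell^{a_0}$,*
$$c\min\{1,\Gamma_n/\sqrt n\}\le d_n\le C\min\{1,\Gamma_n/\sqrt n\}. \tag{24}$$

**Proof.** The main task is to show that, for $\ell^5\le s\le n^{3/4}$,
$$c\Gamma_n\le\sup_{\mu\in L_p(\eta_n)}|M(\tau)-R_{\min}|\le C\Gamma_n. \tag{25}$$

*Common estimates.* By (23), $\nu\le Cn^{3/4}$, so $c\ell\le\tau^2\le4\ell$. A second use of (23), together with $s_*\ge\ell^4$, gives $\nu\le Cs_*$. Define $t_*$ by $nQ(t_*)=s_*\ell^3$. Then $c\sqrt\ell\le t_*<\tau$.

Suppose $t\le t_*$. If $\mu_i\ge0$ and $W_i>t_*+1/t_*$, the error of either rule is at least $1/t_*$. The case $\mu_i<0$ is symmetric. By (2), $R(t)\ge cs_*\ell^2$. On the other hand, $F(x,\tau)\le\min(x^2,\tau^2)-1+2\cdot\mathbf 1(|x|>\tau)$, so $M(\tau)\le\Sigma+2\nu\le Cs_*\ell$. Thus $M(\tau)<R(t)$ for $t\le t_*$.

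For the lower bounds let $j=\lfloor s_*/100\rfloor$. Let $\mu^{(1)}$ have $j$ components equal to $10\sqrt\ell$, and let $\mu^{(2)}$ have $j$ components equal to $t_{j/2}$, all other components being zero. Both vectors belong to $L_p(\eta_n)$ and satisfy $g(j/2)>j/2$. Hence, for both,
$$j/2\le\nu\le Cj,\qquad\alpha j/2\le nQ(\tau)\le C\alpha j. \tag{26}$$

*Soft thresholding.* Here $M=R$, so $M(\tau)\ge R_{\min}$, and $R'=2tG+2G'$ by (11). For $t\ge\tau$ this gives $R(\tau)-R(t)\le2G(\tau)\le Cs_*$.

For $t_*\le t\le\tau$, write $G=nQ+\bar G$. By (2), $xQ(x)+Q'(x)\le0$. By (3) and (8), $0\le\bar G\le\min\{Cs_*,nQ/\alpha\}$ on $[t_*,\tau]$. The substitution $z=nQ(x)$ satisfies $x\,dx\le|dz|/z$, so
$$\begin{aligned}R(\tau)-R(t)&\le\int_t^\tau2x\bar G(x)\,dx+2\bar G(\tau)\\&\le2\int_0^{s_*\ell^3}\min\{Cs_*,z/\alpha\}\frac{dz}z+Cs_*\le C\Gamma_n.\end{aligned}$$

For the lower bound take $\mu^{(1)}$ and define $t<\tau$ by $nQ(t)=j\sqrt\ell$. For $x\in[t,\tau]$, each nonzero component contributes at least $3x/2-2$ to $R'(x)$. By (2), the zero components together contribute at least $-2nQ(x)/x\ge-Cj$. Thus $R'(x)\ge jx$, and (2) and (26) give
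$$R(\tau)-R_{\min}\ge j\int_t^\tau x\,dx\ge\frac j2\log\frac{Q(t)}{Q(\tau)}\ge\frac j2\log\frac{c\sqrt\ell}\alpha\ge c\Gamma_n.$$

*Hard thresholding, upper bound.* Note that $y\le\sqrt\ell$ and that $y-\log y$ is comparable to $1+y+\log_+(1/y)$. Let $J=\{i:|\mu_i|>t_*/2\}$ and $f_J=\sum_{i\in J}f_i$. Then $|J|\le Cs_*$. For $x\in[t_*,\tau]$ and $i\notin J$, Taylor's formula in $\mu_i$ gives $|f_i(x)-2\varphi(x)|\le C\mu_i^2n^{-c}$. By (3),
$$f(x)=2n\varphi(x)+f_J(x)+O(s_*n^{-c}). \tag{27}$$
Since $\varphi^2\le C(1-\Phi)$ on the real line, $f_i^2\le CG_i$. The Cauchy–Schwarz inequality and (8) give
$$f_J(x)\le Cs_*\min\Big\{1,\sqrt{nQ(x)/(\alpha s_*)}\Big\}. \tag{28}$$
In particular, by (11), (2) and $nQ(\tau)\le C\alpha s_*$,
$$R_{\min}-M(\tau)\le2\tau f(\tau)\le Cs_*\sqrt\ell\,(y+1)\le C\Gamma_n.$$

We now bound $M(\tau)-R(t)$ from above. For $t\ge\tau$ it is nonpositive, because $M$ increases there. For $t\in[t_*,\tau]$, (11) gives
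$$M(\tau)-R(t)=\int_t^\tau(x^2-2)f(x)\,dx-2tf(t). \tag{29}$$
By (27) and $\int_t^\infty(x^2-2)\varphi(x)\,dx\le t\varphi(t)$, this is at most
$$4\ell\int_t^\tau f_J(x)\,dx-2nt\varphi(t)+Cs_*.$$
The integral is at most $|J|$, which gives the bound $Cs_*\ell$.

For a second bound put $z=\sqrt\ell\,nQ(t)/s_*$. By (2), $2nt\varphi(t)\ge cs_*\sqrt\ell\,z$. Substituting $v=nQ(x)/(\alpha s_*)$ in (28),
$$\int_t^\tau f_J(x)\,dx\le\frac{Cs_*}{\sqrt\ell}\int_0^{z/y}\min(1,\sqrt v)\frac{dv}v\le\frac{Cs_*}{\sqrt\ell}\big(1+\log_+z+\log_+(1/y)\big).$$
Since $C\log_+z-cz$ is bounded above, (29) is at most $Cs_*\sqrt\ell\,(1+\log_+(1/y))$. The smaller of the two bounds is at most $C\Gamma_n$.

*Hard thresholding, lower bound.* First let $y\le y_0$, where $y_0$ is a small constant. Take $\mu^{(2)}$ and define $t$ by $nQ(t)=j/\sqrt\ell$. Then $f(t)\le Cj$. By (26), $Q(t)/Q(\tau)\ge c/y$, so (2) gives $\tau-t\ge c\log(1/y)/\sqrt\ell$. By (5) and (26), $|t_{j/2}-\tau|\le1$, so $f\ge j\varphi(2)$ on $[\tau-1,\tau]$. Formula (29) yields
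$$M(\tau)-R_{\min}\ge cj\sqrt\ell\min\{\sqrt\ell,\log(1/y)\}-Cj\sqrt\ell.$$
The constants here do not change when $y_0$ is decreased. Fixing $y_0$ small enough makes the right side at least $c\Gamma_n$.

If $y>y_0$, take $\mu^{(1)}$. Each nonzero component contributes at most $2$ to $M(\tau)$. Each zero component contributes
$$-2\int_\tau^\infty(x^2-2)\varphi(x)\,dx\le-(\tau^2-2)Q(\tau).$$
By (26), $M(\tau)\le2j-cj\sqrt\ell\,y\le-c\Gamma_n$, while $R_{\min}\ge0$. This completes the proof of (25).

*Conclusion.* Let $\beta=(M(\tau)-R_{\min})/\sqrt{2n}$. By Theorem 3 and (21), the Kolmogorov distance in the definition of $d_n$ differs from $\sup_x|\Phi(x-\beta)-\Phi(x)|$ by at most $C\ell^a(n^{-1/2}+s/n)$. The last supremum is comparable to $\min(1,|\beta|)$.

Take $a_0=\max(5,a+2)$. Since $\Gamma_n\ge s/\ell$, the error is $o(\min\{1,\Gamma_n/\sqrt n\})$ uniformly for $\ell^{a_0}\le s\le n^{3/4}$. So (25) gives (24) in this range. The classes increase with $s$, and hence $d_n\ge c$ for $s>n^{3/4}$, which is (24) again. For $s<\ell^{a_0}$, comparison with $s=\ell^{a_0}$ shows that both $d_n$ and $\Gamma_n/\sqrt n$ tend to zero. The criterion follows. $\square$

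The hypotheses of Theorem 1 imply (1) and $\Gamma_n\le Cn^{1-\gamma}\ell=o(\sqrt n)$. For $s=n^{1-\gamma}$ with $\gamma<1/2$, Theorem 4 shows that the conclusion fails for some sequence of vectors, whatever the level in (1). At $\gamma=1/2$ the answer depends on $p$, $\alpha$ and the rule. For soft thresholding with fixed $\alpha$, the conclusion holds exactly when $p>0$. For hard thresholding the widest range is $s_*=o(\sqrt{n/\log n})$, attained when $\alpha$ is of order $(\log n)^{-1/2}$.

Finally, we estimate the variance for soft thresholding on $B(\delta)$. If $K<n^{3/4}$, put $\hat V^2=2n+4\hat R(T_F)$. Otherwise put
$$\hat g=\frac{K-N(K-K^{3/4})}{K^{3/4}},\qquad\hat\theta=\frac{2\hat g-w(T_F)}{1-\hat g},$$
$$q(x)=(x^2-2-T_F^2-\hat\theta)\mathbf 1(|x|\le T_F),\qquad v=q^2*\varphi-(q*\varphi)^2.$$
With $\tilde v(u)=\int v(x)e^{-\mathrm iux}dx$, we apply Fourier deconvolution (cf. [17]):
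$$\hat V^2=\frac1{2\pi}\int_{u^2\le\ell}\tilde v(u)e^{u^2/2}\sum_je^{\mathrm iuX_j}\,du.$$
If the result is undefined or less than $1$, set $\hat V=1$.

**Theorem 5.** *Assume (1). For soft thresholding,*
$$\sup_{\mu\in B(\delta)}d\left(\frac{\hat R(T_F)-R_F}{\hat V}\right)\to0.$$

**Proof.** By Theorem 2, (21) and $V^2\ge cn$, it suffices to show that $\hat V^2=V^2+o_P(n)$. All bounds below are uniform in $\mu$. By Lemma 3, it is enough to check the first formula when $\nu\le2n^{3/4}$ and the second when $\nu\ge n^{3/4}/2$.

In the first case, (21) gives $\hat R(T_F)=M(\tau)+O_P(\ell^a\sqrt n)$, and (22) proves the claim.

In the second case, $K-\nu=O_P(\ell\sqrt\nu)$ by Lemma 3. On $I$ we have $|g''|\le C/\nu$, and $\sup_I|N-g|=O_P(\sqrt\nu)$ by (4). As $N(K)=K$, it follows that $\hat g=g'(\nu)+O_P(\nu^{-1/4})$. For soft thresholding,
$$\theta=\frac{2g'(\nu)-w(\tau)}{1-g'(\nu)},\qquad1-g'(\nu)\ge c/\ell.$$
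Hence $|\hat\theta-\theta|+|T_F-\tau|=O_P(n^{-1/6})$.

For fixed parameters, $v(x)=Dq(x+Z)$. With $(\tau,\theta)$ in place of $(T_F,\hat\theta)$, the sum $\sum v(\mu_j)$ equals $V^2$. Near $(\tau,\theta)$, the derivatives of $v(x)$ in these two parameters are bounded by $C\ell^a$ uniformly in $x$. Therefore $\sum v(\mu_j)=V^2+o_P(n)$.

The Fourier transform of $x\mapsto\varphi(x-z)\varphi(x-z')$ has modulus at most $e^{-u^2/4}$. So $|\tilde v(u)|\le C\ell^ae^{-u^2/4}$ for all $u$, with probability tending to one. On that event, Fourier inversion and $Ee^{\mathrm iuX_j}=e^{\mathrm iu\mu_j-u^2/2}$ bound the difference between the integral defining $\hat V^2$ and $\sum v(\mu_j)$ by
$$C\ell^a\left(\int_{u^2\le\ell}e^{u^2/4}\Big|\sum_j(e^{\mathrm iuX_j}-Ee^{\mathrm iuX_j})\Big|\,du+n\int_{u^2>\ell}e^{-u^2/4}du\right).$$
The centered sum has expected modulus at most $\sqrt n$. The whole expression is thus $O_P(\ell^an^{3/4})=o_P(n)$. $\square$

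## 5. Conclusions

For independent Gaussian noise of known variance and FDR levels satisfying (1), the restriction $\gamma>1/2$ in [7] comes from centering at the oracle risk. That centering is valid uniformly over $L_p(\eta_n)$ exactly when $\Gamma_n=o(\sqrt n)$. Standardized by its own mean and variance, the risk estimate is asymptotically normal whenever a fixed proportion of the means is bounded, at the optimal rate $n^{-1/2}$ for a fixed FDR level.

For soft thresholding, the interval $\hat R(T_F)\pm z\hat V$ covers the actual risk $R_F$ with probability tending to $2\Phi(z)-1$, uniformly over $B(\delta)$. For hard thresholding the estimate is biased, and Theorems 2 and 3 describe its fluctuations around its own mean only. We have not optimized the exponents of the logarithms, and we do not treat dependent noise.

## References

1. Benjamini, Y.; Hochberg, Y. Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. R. Stat. Soc. Ser. B* **1995**, *57*, 289–300.
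2. Abramovich, F.; Benjamini, Y.; Donoho, D.; Johnstone, I. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **2006**, *34*, 584–653.
3. Jiang, W.; Zhang, C.-H. Adaptive threshold estimation by FDR. arXiv:1312.7840.
4. Stein, C. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **1981**, *9*, 1135–1151.
5. Donoho, D.; Johnstone, I.M. Adapting to unknown smoothness via wavelet shrinkage. *J. Am. Stat. Assoc.* **1995**, *90*, 1200–1224.
6. Zaspa, A.Y.; Shestakov, O.V. Consistency of the risk estimate of the multiple hypothesis testing with the FDR threshold. *Her. Tver State Univ. Ser. Appl. Math.* **2017**, no. 1, 5–16.
7. Palionnaya, S.; Shestakov, O. Asymptotic properties of MSE estimate for the false discovery rate controlling procedures in multiple hypothesis testing. *Mathematics* **2020**, *8*, 1913.
8. Palionnaya, S.I. Rate of convergence of a risk estimator to the normal law in a multiple hypothesis testing problem using the FDR threshold. *Moscow Univ. Comput. Math. Cybern.* **2021**, *45*, 114.
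9. Vorontsov, M.O.; Shestakov, O.V. Asymptotic normality and strong consistency of risk estimate when using the FDR threshold under weak dependence condition. *Inform. Primen.* **2024**, *18*(3), 69–79.
10. Bellec, P.C.; Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **2021**, *49*, 1864–1903.
11. Neuvial, P. Asymptotic properties of false discovery rate controlling procedures under independence. *Electron. J. Stat.* **2008**, *2*, 1065–1110.
12. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin, Germany, 1991.
13. Ferreira, J.A.; Zwinderman, A.H. On the Benjamini–Hochberg method. *Ann. Statist.* **2006**, *34*, 1827–1849.
14. Storey, J.D.; Taylor, J.E.; Siegmund, D. Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: A unified approach. *J. R. Stat. Soc. Ser. B* **2004**, *66*, 187–205.
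15. van Zwet, W.R. A Berry–Esseen bound for symmetric statistics. *Z. Wahrsch. Verw. Gebiete* **1984**, *66*, 425–440.
16. Petrov, V.V. *Sums of Independent Random Variables*; Springer: Berlin, Germany, 1975.
17. Stefanski, L.A.; Carroll, R.J. Deconvoluting kernel density estimators. *Statistics* **1990**, *21*, 169–184.
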